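# On the Smoothness Required by ASkewSGD for Training Quantized Neural Networks: An Exact Square-Dini Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

The `ASkewSGD` algorithm trains a network with $n$ quantized weights by skewing stochastic gradient steps toward the quantization levels. Its convergence is known for $n$ times differentiable losses (Leconte et al., 2023). With step sizes $\gamma_0/(k+1)$, it is also known for a randomly selected iterate when the gradient is Lipschitz (Wong and Wai, 2024). In this paper, we determine how much smoothness is needed. For these step sizes and $n\ge4$, the algorithm converges on every loss whose gradient has modulus of continuity $\omega$ if and only if

$$\int_0^1\frac{\omega(r)^2}{r}\,\mathrm dr<\infty .$$

For general near-harmonic step sizes, the exact condition is $\sum_k\gamma_k\,\omega(\gamma_k)^2<\infty$. The positive result concerns the last iterate, allows infinite-variance noise and nonsmooth activations, and uses no Sard condition. The negative result holds even with exact gradients.

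## 1 INTRODUCTION

### 1.1 Towards Guarantees under Minimal Smoothness

Storing weights with few bits makes a network cheaper to deploy, but it turns training into a discrete problem. `ASkewSGD` relaxes each quantization level to an interval and corrects any gradient step that does not return to these intervals quickly enough.

The first analysis of this algorithm asks for as many derivatives as there are weights. Wong and Wai (2024) lowered the requirement to a Lipschitz gradient. We ask how much further it can be lowered.

### 1.2 Removing Smoothness: Obstacles and Prospects

The usual descent lemma pays a Taylor remainder of order $\gamma_k\omega(\gamma_k)$ at step $k$, so it needs these remainders to be summable. It also breaks down at the kinks of a ReLU network. Differential inclusion methods tolerate kinks, but they need the set of critical values to have empty interior. This Sard condition can fail for losses with few derivatives (Whitney, 1935).

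A rough calculation suggests a different threshold. On a slope of size $s$, the loss falls at rate $s^2$. A gradient error of size $\omega$ raises it at rate at most $s\omega$, so the net increase is at most $\omega^2/4$. We show that an error of this order is all that matters, even with noise, constraints and kinks. We also show that the iterates can realize such an increase indefinitely.

### 1.3 Contributions

- We prove last-iterate, almost sure convergence of `ASkewSGD` when $\sum_k\gamma_k\omega(\gamma_k)^2<\infty$ (Theorem 3). The gradient need not be Hölder or even Dini continuous. The loss may also contain ReLU and max-pooling units, and the noise needs only a moment of order $p>1$.
- We prove that this condition is necessary (Theorem 4). If it fails, the loss values may oscillate forever and the iterates may have non-stationary cluster points. The randomized output of Wong and Wai then fails as well.
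- We deduce that every $C^1$ loss admits a convergent step size schedule, while no near-harmonic schedule works for all $C^1$ losses (Corollary 2).

The same criterion holds for bounded runs of plain SGD. To our knowledge, it is new there too.

## 2 RELATED WORKS

### 2.1 Quantization through Velocity Constraints

Muehlebach and Jordan (2022) replace constraints on the position by linear constraints on the velocity. Leconte et al. (2023) derive `ASkewSGD` from this idea and analyze it through Sard's theorem. Wong and Wai (2024) modify the constraint function and use a descent argument. We state both results in Section 4. Our Lemma 4 is a version of the asymptotic feasibility lemma of Leconte et al.

### 2.2 Stochastic Gradient Methods under Weak Smoothness

Convergence of SGD without a Sard condition is classical for Lipschitz gradients (Bertsekas and Tsitsiklis, 2000). It extends to Hölder gradients (Lei et al., 2020; Dereich and Kassing, 2021; Patel et al., 2022) and to weakly convex problems (Li and Milzarek, 2022). Like Bertsekas and Tsitsiklis, we group iterations into windows. Absorbing part of the remainder into the descent term also appears in the Hölder analysis of Dereich and Kassing.

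For more general nonsmooth losses, Davis et al. (2020) and Bolte and Pauwels (2021) use a Sard condition, which they verify for definable functions. Traoré (2026) treats piecewise $C^r$ losses with $r\ge n$. Our Definition 2 is modeled on the control functions of Veselý and Zajíček (1989). Its stability under composition parallels a theorem of Hartman (1959).

### 2.3 Counterexamples to Convergence

Ríos-Zertuche (2022) constructs a nonsmooth path-differentiable function on which the subgradient method fails. He closes a Whitney arc by a descending path and modifies the function near each iterate. We borrow this design, together with the snowflake curves of Assouad (1983). The additional task here is to obtain a $C^1$ loss, for a prescribed modulus and prescribed step sizes, whenever the series diverges.

## 3 PRELIMINARIES

Throughout, $|\cdot|$ is the Euclidean norm and $B(w,\rho)$ is a closed ball. The letters $c,C$ denote positive constants that may change between occurrences.

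### 3.1 The Relaxed Problem and the ASkewSGD Algorithm

Let $q^i_1<\dots<q^i_{K^i}$ be the levels of coordinate $i$. Put $\pi^i(x)=(x-q^i_{j-1})(q^i_j-x)$ on $[q^i_{j-1},q^i_j]$. Outside $[q^i_1,q^i_{K^i}]$, let $\pi^i(x)$ be the distance to the nearest level. For $\varepsilon>0$ and $\theta\in\{1,2\}$, define

$$\psi^i=\varepsilon-(\pi^i)^\theta,\qquad \mathcal C^i_\varepsilon=\{\psi^i\ge0\},\qquad \mathcal C_\varepsilon=\prod_{i=1}^n\mathcal C^i_\varepsilon .$$

Leconte et al. take $\theta=2$, and Wong and Wai take $\theta=1$. Our results cover both choices and every $\varepsilon>0$. Each $\mathcal C_\varepsilon^i$ is a finite union of disjoint nondegenerate compact intervals. The goal is to minimize a loss $\ell$ over $\mathcal C_\varepsilon$.

Fix $\alpha,M_c>0$. Given a stochastic gradient $u_k$, `ASkewSGD` sets

$$w_{k+1}=w_k+\gamma_kv_k,\qquad v^i_k=V^i(u^i_k,w^i_k),$$

where, omitting the index $i$,

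$$V(u,x)=\begin{cases}-u,&\text{if }\psi(x)>0\text{ or }-\psi'(x)u\ge-\alpha\psi(x),\\ -\alpha\psi(x)/\psi'(x)\text{ clipped to }[-M_c,M_c],&\text{otherwise.}\end{cases}\tag{1}$$

As in Leconte et al., the second line means $M_c$ when $\psi'(x)=0$.

For $x\notin\operatorname{int}\mathcal C^i_\varepsilon$, let $\iota(x)$ be the sign of $\psi'(x)$, with $\iota(x)=1$ if $\psi'(x)=0$. Put $\mathcal N^i(x)=-\iota(x)[0,\infty)$ at such points and $\mathcal N^i(x)=\{0\}$ elsewhere. On $\mathcal C_\varepsilon$, the product $\mathcal N(w)=\prod_i\mathcal N^i(w^i)$ is the usual normal cone.

### 3.2 Moduli of Continuity and Regular Losses

**Definition 1.** A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(r)>0$ for $r>0$. We write $\ell\in C^{1,\omega}$ if $|\nabla\ell(x)-\nabla\ell(y)|\le L\omega(|x-y|)$ for some $L$ and all $x,y$.

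To include nonsmooth networks, we pair the loss with the vector field $G$ that the algorithm uses as its gradient.

**Definition 2.** Let $G:\mathbb R^n\to\mathbb R^n$ be Borel and locally bounded. The pair $(\ell,G)$ is *$\omega$-regular* if every ball $B$ admits a constant $L$ and a bounded Borel map $P:B\to\mathbb R^n$ such that, for all $x,y\in B$,

$$|\ell(y)-\ell(x)-\langle G(x),y-x\rangle|\le\langle P(y)-P(x),y-x\rangle+L|y-x|\,\omega(|y-x|).\tag{2}$$

Such a loss is locally Lipschitz. The following rules are proved in Appendix A.

**Proposition 1.** The following pairs are $\omega$-regular.

(a) $(f,\nabla f)$, if on each ball $\nabla f$ has a constant multiple of $\omega$ as a modulus of continuity.

(b) $(f,G)$, if $f$ is convex and $G$ is a Borel selection of subgradients.

(c) $\big(h\circ f,\ \sum_j(G_h^j\circ f)\,G_j\big)$, if $f=(f_1,\dots,f_m)$ and the pairs $(f_j,G_j)$ and $(h,G_h)$ are $\omega$-regular.

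(d) $\big(\mathbb E\,\Phi(\cdot,\xi),\ \mathbb E\,G^w_\Phi(\cdot,\xi)\big)$, if $(\Phi,G_\Phi)$ is $\omega$-regular jointly in $(w,\xi)$ and $\xi$ is a bounded random vector. Here $G^w_\Phi$ is the $w$-block of $G_\Phi$.

The class therefore contains every network assembled from smooth operations, $C^{1,\omega}$ activations, ReLU and max-pooling, with $G$ computed by backpropagation. Any bounded data distribution is allowed.

### 3.3 Stationarity

**Definition 3.** Let $\overline G(w)=\bigcap_{\rho>0}\overline{\operatorname{conv}}\,G(B(w,\rho))$. The stationary set and the residual at radius $\rho$ are

$$\mathcal Z_\varepsilon=\{w\in\mathcal C_\varepsilon:0\in\overline G(w)+\mathcal N(w)\},\qquad \mathcal R_\rho(w)=\mathrm d\Big(0,\ \operatorname{conv}\bigcup_{x\in B(w,\rho)}\big(G(x)+\mathcal N(x)\big)\Big).$$

If $\ell\in C^1$ and $G=\nabla\ell$, then $\mathcal Z_\varepsilon$ is the KKT set of the two earlier papers. If $G$ selects Clarke subgradients, its points are Clarke stationary. For backpropagation, stationarity is relative to the computed field, as in Bolte and Pauwels (2021).

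## 4 CONVERGENCE GUARANTEES UNDER A SQUARE-DINI CONDITION

We first recall the existing guarantees. Let $\Delta_q$ be the smallest gap between consecutive levels.

**Theorem 1.** (Leconte et al., 2023) Let $\theta=2$ and $0<\varepsilon\le\Delta_q^4/16$. Let $\ell$ be a finite average of $C^n$ functions with Lipschitz gradients, sampled in mini-batches. If $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$, then almost surely $\ell(w_k)$ converges and $\mathrm d(w_k,\mathcal Z_\varepsilon)\to0$.

**Theorem 2.** (Wong and Wai, 2024, Theorem 3) Let $\theta=1$, $0<\varepsilon\le\Delta_q^2/4$ and $\gamma_k=\gamma_0/(k+1)$. Let $\ell$ be coercive with a Lipschitz gradient, and let the stochastic gradients be unbiased and uniformly bounded. Then the same conclusions hold for a random iterate $\hat w_k$. This iterate equals $w_j$ with probability proportional to $\gamma_j$ for $N_0\le j<N_0+k$, where $N_0$ is large.

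Neither theorem is used in our proofs. Our assumptions are as follows.

**Assumption 1.** The pair $(\ell,G)$ is $\omega$-regular.

**Assumption 2.** For a filtration $(\mathcal F_k)$, the point $w_0$ is $\mathcal F_0$-measurable and $u_k$ is $\mathcal F_{k+1}$-measurable. There are $p\in(1,2]$ and a locally bounded function $M$ with

$$\mathbb E[u_k\mid\mathcal F_k]=G(w_k),\qquad \mathbb E[|u_k|^p\mid\mathcal F_k]\le M(w_k)^p .$$

**Assumption 3.** (Near-harmonic steps) The sequence $(\gamma_k)$ is positive and nonincreasing, and $\sum\gamma_k=\infty$. For some $A\ge0$, the sequence $k\gamma_k/(\log k)^A$ is eventually nonincreasing.

The last requirement holds with $A=1$ whenever $(k+1)\gamma_k$ is nonincreasing. In particular, $\gamma_0/(k+1)$ is allowed.

**Theorem 3.** Suppose that Assumptions 1–3 hold and that

$$\sum_k\gamma_k\,\omega(\gamma_k)^2<\infty.\tag{3}$$

Then, almost surely on the event that $(w_k)$ is bounded:

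(i) $\ell(w_k)$ converges;

(ii) $\mathrm d(w_k,\mathcal Z_\varepsilon)\to0$;

(iii) $\sum_{k\ge1}\gamma_k\,\mathcal R_{k^{-c_p}}(w_k)^2<\infty$, where $c_p>0$ depends only on $p$.

If $M(w)\le C(1+|w|)$, this event has probability one. For $\gamma_k=\gamma_0/(k+1)$, condition (3) is equivalent to $\int_0^1\omega(r)^2\,\mathrm dr/r<\infty$.

The hypotheses of Theorem 2 are a special case, with $\omega(r)=r$, $p=2$ and $M$ constant. Conclusions (i) and (ii) pass to any random indices that tend to infinity. They therefore hold for $\hat w_k$ in probability, and almost surely if the indices are generated as quantiles of a single uniform variable.

Deep networks may have superlinear gradients. With bounded data, their iterates remain bounded if $\gamma_0$ is small (see the remark after Lemma 4).

The proof is in Appendix B. Its main step is Lemma 6, a deterministic descent inequality over a window of iterations. We cut the window into cells whose two ends see nearly the same convex hull of gradients. On each cell, (2) forces an approximate chain rule whose leading error is proportional to the *net displacement*. Young's inequality then produces the square in (3).

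## 5 NECESSITY OF THE SQUARE-DINI CONDITION

We now show that (3) cannot be weakened.

**Theorem 4.** Let Assumption 3 hold, and let $\omega$ be a modulus for which (3) fails. Suppose that either

- $n\ge4$, or
- $n\ge2$ and $\omega(r)\ge cr^{1/9}$ on $[0,1]$.

Then, for all levels and all $\theta,\varepsilon,\alpha,M_c$, there are a coercive loss $\ell\in C^{1,\omega}$ with bounded gradient and a point $w_0$ with the following property. The run with $u_k=\nabla\ell(w_k)$ stays in $\operatorname{int}\mathcal C_\varepsilon$, the values $\ell(w_k)$ do not converge, and

$$\limsup_{k\to\infty}\mathrm d(w_k,\mathcal Z_\varepsilon)>0 .$$

Moreover, for every $N_0$, the values $\ell(\hat w_k)$ do not converge even in distribution.

The proof is in Appendix C. Say that `ASkewSGD` *converges on $C^{1,\omega}$* if (i) and (ii) hold almost surely for every $\ell\in C^{1,\omega}$, every $w_0$, and every unbiased oracle with bounded variance.

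**Corollary 1.** Under Assumption 3 and for $n\ge4$, `ASkewSGD` converges on $C^{1,\omega}$ if and only if (3) holds. For $\gamma_k=\gamma_0/(k+1)$, $n\ge2$ and $\omega(r)=(\log(1/r))^{-\beta}$ near zero, it converges on $C^{1,\omega}$ if and only if $\beta>1/2$.

*Proof.* Since $\omega$ is concave, the gradient of a $C^{1,\omega}$ function grows at most linearly. Apply Theorems 3 and 4. □

**Corollary 2.** For every $\ell\in C^1$, some schedule satisfying Assumption 3 yields the conclusions of Theorem 3 under Assumption 2 with $G=\nabla\ell$. If $n\ge2$, no schedule satisfying Assumption 3 does so for all $\ell\in C^1$.

*Proof.* For each integer $R\ge1$, choose a modulus $\omega_R\le1$ such that $\nabla\ell$ has a multiple of $\omega_R$ as a modulus on $B(0,R)$. Then Assumption 1 holds with $\omega=\sum_R2^{-R}\omega_R$.

Choose $0=K_0<K_1<\cdots$ such that $\omega(1/K_j)\le2^{-j}$ for $j\ge1$ and the sums $S_j=\sum_{K_j\le k<K_{j+1}}1/(k+1)\ge1$ are nondecreasing. On block $j$, set $\gamma_k=1/((k+1)S_j)$. The steps in each block sum to one, so Assumption 3 and (3) hold.

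Conversely, given a schedule, choose $\rho_j>0$ with $\sum_{k:\gamma_k\ge\rho_j}\gamma_k\ge8^j$. For

$$\omega(r)=r^{1/9}+\sum_{j\ge1}2^{-j}\min\{1,r/\rho_j\},$$

the series in (3) is at least $2^j$ for every $j$. Theorem 4 applies. □

## 6 CONCLUSION

For near-harmonic steps, `ASkewSGD` converges on $C^{1,\omega}$ exactly when $\sum\gamma_k\omega(\gamma_k)^2$ is finite. Infinite-variance noise and ReLU-type kinks do not move this threshold.

Some cases remain outside our results. Assumption 3 excludes the steps $k^{-a}$ with $1/2<a<1$, which Theorem 1 covers for $C^n$ losses. In dimensions two and three, we prove necessity only for moduli that dominate $r^{1/9}$. Finally, our counterexample uses exact gradients, and we do not know whether noise with a density permits rougher losses.

## A PROPERTIES OF THE UPDATE, THE LOSS CLASS AND THE STEP SIZES

**Lemma 1.** The map (1) has the following properties.

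(a) $|V(u,x)|\le|u|+M_c$, and $V(u,x)=-u$ for $x\in\operatorname{int}\mathcal C^i_\varepsilon$.

(b) For $x\notin\mathcal C^i_\varepsilon$, the direction $\iota(x)$ points to a nearest point of $\mathcal C^i_\varepsilon$. Moreover, $\iota(x)V(u,x)\ge\kappa(x)$ for a function $\kappa$ that is positive and continuous off $\mathcal C^i_\varepsilon$.

(c) There is $d_*>0$ such that $-V(u,x)-u\in\mathcal N^i(x)$ whenever $\mathrm d(x,\mathcal C^i_\varepsilon)\le d_*$.

*Proof.* (a) The bound is immediate. At an interior point, either $\psi>0$ or $\psi=\psi'=0$. In both cases the first line of (1) applies.

(b) On each bounded gap of $\mathcal C^i_\varepsilon$, the function $\psi$ is symmetric about the midpoint and increases away from it. On the two unbounded gaps it increases toward $\mathcal C^i_\varepsilon$. Both lines of (1) give the inequality with $\kappa=\min\{\alpha|\psi/\psi'|,M_c\}$, read as $M_c$ at midpoints.

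(c) Only the second line of (1) needs checking. Since $\psi'\ne0$ on the boundary of $\mathcal C^i_\varepsilon$, no clipping occurs near that boundary. There, the second line applies only when $-\iota u<\alpha|\psi/\psi'|=\iota V$. □

*Proof of Proposition 1.* For (a), take $P=0$. For (b), take $P=G$: the Taylor remainders at $(x,y)$ and $(y,x)$ are nonnegative and sum to $\langle G(y)-G(x),y-x\rangle$. For (d), apply (2) at $(x,\xi)$ and $(y,\xi)$ and take expectations.

For (c), fix a ball $B$ and a ball containing $f(B)$. On the latter, let $\Lambda$ bound $|G_h|$ and $|P_h|$. Let $\mathsf J(x)$ be the matrix with rows $G_j(x)$, and put $P_f=\sum_jP_j$. For $X=f(x)$ and $Y=f(y)$, summing (2) gives

$$|Y-X-\mathsf J(x)(y-x)|\le S:=\langle P_f(y)-P_f(x),y-x\rangle+C|y-x|\omega(|y-x|).$$

Since $S$ is symmetric in $x$ and $y$, the same bound holds with $\mathsf J(y)$. Hence

$$\langle P_h(Y)-P_h(X),Y-X\rangle\le\langle\mathsf J(y)^\top P_h(Y)-\mathsf J(x)^\top P_h(X),y-x\rangle+2\Lambda S .$$

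Replacing $\langle G_h(X),Y-X\rangle$ by $\langle\mathsf J(x)^\top G_h(X),y-x\rangle$ costs at most $\Lambda S$. Finally, $|Y-X|\le C|y-x|$, and concavity gives $\omega(Cr)\le C\omega(r)$ for $C\ge1$. Thus (2) holds for $h\circ f$ with $P=\mathsf J^\top(P_h\circ f)+3\Lambda P_f$. □

Assumption 3 gives $\gamma_k=O((\log k)^A/k)$, which we use repeatedly. Call a positive sequence $(\rho_k)$ *polynomial* if there are $c_1,c_2>0$ such that, for all large $k$,

- $\rho_k\le k^{-c_1}$, and
- $\rho_k\ge k^{-c_2}$ whenever $\gamma_k\ge k^{-2}$.

Both $(\gamma_k)$ and $(k^{-c})$ are polynomial.

**Lemma 2.** Under Assumption 3, the series $\sum\gamma_k\omega(\rho_k)^2$ converges either for all polynomial sequences or for none. For $\gamma_k=\gamma_0/(k+1)$, it converges if and only if $\int_0^1\omega(r)^2\,\mathrm dr/r<\infty$.

*Proof.* Let $\Sigma(c)=\sum_{k\ge1}\gamma_k\omega(k^{-c})^2$, which is nonincreasing in $c$. Assumption 3 gives $\gamma_{j^2}\le2^A\gamma_j/j$ for large $j$. Therefore

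$$\sum_{j^2\le k<(j+1)^2}\gamma_k\,\omega(k^{-c/2})^2\le3\cdot2^A\gamma_j\,\omega(j^{-c})^2 .$$

So $\Sigma(c)<\infty$ implies $\Sigma(c/2)<\infty$, and finiteness does not depend on $c$. The indices with $\gamma_k<k^{-2}$ always contribute a finite amount. Comparison with $\Sigma(c_1)$ and $\Sigma(c_2)$ proves the first claim. The second is the integral test for $\Sigma(1)$. □

## B PROOF OF THEOREM 3

Lemmata 3–5 reduce the theorem to a deterministic inequality. Lemmata 6 and 7 prove that inequality and sum it. Write

$$b=\frac{p-1}{2p},\qquad t_k=\sum_{j<k}\gamma_j,\qquad H_k=-\mathbb E[v_k\mid\mathcal F_k],\qquad d^i_k=\mathrm d(w^i_k,\mathcal C^i_\varepsilon).$$

**Lemma 3.** (Noise) Almost surely on the event that $(w_k)$ is bounded, $(H_k)$ is bounded and

$$\gamma_k|v_k|=O(k^{-b}),\qquad \sup_{j>k}\Big|w_j-w_k+\sum_{l=k}^{j-1}\gamma_lH_l\Big|=O(k^{-b}).\tag{4}$$

*Proof.* Fix an integer $R$ and let $\chi_k=\mathbb 1\{|w_k|\le R\}$. By Lemma 1(a), $H_k\chi_k$ is uniformly bounded. The variables $v_k\chi_k$ and $(v_k+H_k)\chi_k$ have uniformly bounded $p$-th moments.

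Since $(1-b)p>1$, we have $\sum(k^b\gamma_k)^p<\infty$. Hence $\sum(k^b\gamma_k|v_k|\chi_k)^p<\infty$ almost surely, which gives the first estimate.

Real martingale differences satisfy $\mathbb E|\sum X_k|^p\le2\sum\mathbb E|X_k|^p$ (von Bahr and Esseen, 1965). So the martingale $\sum k^b\gamma_k(v_k+H_k)\chi_k$ is bounded in $L^p$ and converges almost surely. On $\{\sup_k|w_k|\le R\}$, summation by parts against the decreasing weights $k^{-b}$ gives the second estimate. Take the union over $R$. □

**Lemma 4.** (Stability and Feasibility) If $M(w)\le C(1+|w|)$, then $(w_k)$ is almost surely bounded. On any bounded run satisfying (4), $d^i_k\to0$ for every $i$, and

$$0\le\sup_{j\ge k}d^i_j-d^i_k=O(k^{-b}).\tag{5}$$

*Proof.* An infeasible coordinate moves toward a nearest feasible point, by Lemma 1(b). In all cases, therefore,

$$d^i_{k+1}\le\big|d^i_k-\gamma_k|v^i_k|\big|\le\max\{d^i_k,\gamma_k|v^i_k|\}.\tag{6}$$

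Under linear growth, $|v_k|/(1+|w_k|)$ has bounded $p$-th moments. As $\sum\gamma_k^p<\infty$, we get $\gamma_k|v_k|/(1+|w_k|)\to0$ almost surely. Put $d_k=\max_id^i_k$, so that $1+|w_k|\le C(1+d_k)$. Eventually $\gamma_k|v_k|\le\max\{1,d_k\}$. By (6), $\max\{1,d_k\}$ is then nonincreasing, which proves boundedness.

Now take a bounded run satisfying (4). By (6), $d^i_j\le\max\{d^i_k,Ck^{-b}\}$ for $j\ge k$. This proves (5) and shows that $d^i_k$ converges. If the limit were positive, $w^i_k$ would eventually stay in a compact set disjoint from $\mathcal C^i_\varepsilon$. Then (6) and Lemma 1(b) would give $d^i_{k+1}\le d^i_k-c\gamma_k$ for large $k$, contradicting $\sum\gamma_k=\infty$. □

*Remark.* Suppose that $|u_k|\le M_R$ whenever $d_k\le R$. If $d_0\le R$ and $\gamma_0(M_R+M_c)\le R$, then (6) gives $d_k\le R$ for all $k$.

Let $\zeta_k=H_k-G(w_k)=\mathbb E[-v_k-u_k\mid\mathcal F_k]$. By Lemma 1(c), $\zeta_k\in\mathcal N(w_k)$ almost surely on the $\mathcal F_k$-measurable event $\{d_k\le d_*\}$.

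From now on, we fix a bounded run on which (4) holds and $\zeta_k\in\mathcal N(w_k)$ for all large $k$. Almost every bounded run has these properties. Constants may depend on the run. Take $P$ and $L$ from (2) for a ball containing it.

**Lemma 5.** (Absorbing the Constraints) Put $Q_k=P(w_k)+\zeta_k$. There is a nonincreasing sequence $m_k\ge0$ such that, for all large $j$ and $k$,

$$\begin{aligned}|\ell(w_j)-\ell(w_k)-\langle H_k,w_j-w_k\rangle|\le{}&\langle Q_j-Q_k,w_j-w_k\rangle+L|w_j-w_k|\,\omega(|w_j-w_k|)\\&+|m_j-m_k|+C\min\{j,k\}^{-b}.\end{aligned}\tag{7}$$

*Proof.* The steps and the distances $d^i_k$ tend to zero. Hence $w^i_k$ is eventually nearest to one fixed component $[a_-,a_+]$ of $\mathcal C^i_\varepsilon$. If $\zeta^i_k>0$, then $w^i_k=a_++d^i_k$, while $w^i_j\le a_++d^i_j$. The case $\zeta^i_k<0$ is symmetric. Since $(\zeta_k)$ is bounded,

$$X:=\langle\zeta_k,w_k-w_j\rangle\ge-E,\qquad Y:=\langle\zeta_j,w_j-w_k\rangle\ge-E,\qquad E:=C\sum_i|d^i_j-d^i_k| .$$

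It follows that

$$|X|\le X+2E\le X+Y+3E=\langle\zeta_j-\zeta_k,w_j-w_k\rangle+3E .$$

Let $m_k$ be a sufficiently large constant multiple of $\sum_i\sup_{l\ge k}d^i_l$. Each summand is nonincreasing in $k$, so (5) gives $3E\le|m_j-m_k|+C\min\{j,k\}^{-b}$. Adding (2) proves (7). □

**Lemma 6.** (Descent Lemma on a Window) Let $I_0=[T,T+h]$, $\Lambda\ge1$, $\eta\in(0,1]$ and $\delta\ge0$. Let $H,Q:I_0\to\mathbb R^n$ be bounded by $\Lambda$, with $H$ measurable, and put $y(t)=-\int_T^tH$. Let $f,m:I_0\to\mathbb R$, with $m$ nonincreasing. Suppose that, for all $s,t\in I_0$,

$$\begin{aligned}|f(t)-f(s)-\langle H(s),y(t)-y(s)\rangle|\le{}&\langle Q(t)-Q(s),y(t)-y(s)\rangle\\&+\eta|y(t)-y(s)|+\delta+|m(t)-m(s)|.\end{aligned}\tag{8}$$

Put $\sigma=\mathrm d(0,\operatorname{conv}H(I_0))$ and $J=1+\lfloor7n\log(3\Lambda/\eta)\rfloor$. Then, for every integer $N\ge2$,

$$f(T+h)-f(T)\le-\frac h2\sigma^2+C\Big(h\eta^2+\frac{hJ}N+\delta N^J+m(T)-m(T+h)\Big),\tag{9}$$

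where $C$ depends only on $n$ and $\Lambda$.

*Proof.* For an interval $I\subset I_0$, define the convex body

$$K(I)=\overline{\operatorname{conv}}\{(H(s),Q(s)):s\in I\}+B(0,\eta)\subset\mathbb R^{2n}.$$

It contains a ball of radius $\eta$, lies in $B(0,3\Lambda)$, and increases with $I$.

*Step 1: a partition into cells.* To *examine* an interval $I$, cut it into $N$ closed pieces of equal length. Call a piece $I'$ *rich* if $\operatorname{vol}K(I')\ge\frac34\operatorname{vol}K(I)$. If rich pieces exist, the smallest interval containing all of them becomes a *cell*. Then examine each piece not contained in this cell, or every piece if there is no cell. Start with $I_0$, at depth zero.

Rich pieces are never examined. An interval examined at depth $j$ therefore has $\operatorname{vol}K(I)\le(3/4)^j\operatorname{vol}K(I_0)$. This gives $(4/3)^j\le(3\Lambda/\eta)^{2n}$, so $j\le J-1$. The procedure thus stops and partitions $I_0$ into at most $N^J$ cells.

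For each cell, let $h'$ be the length of the pieces from which it was formed. Intervals examined at the same depth do not overlap, so

$$\sum_{\text{cells}}h'\le Jh/N.\tag{10}$$

*Step 2: comparing the two ends of a cell.* Let the cell $[a,a']$ arise from $I$. Let $I'$ and $I''$ be its first and last pieces, which are rich and may coincide. Put

$$e=y(a')-y(a),\qquad \Delta=f(a')-f(a),\qquad \mu=m(a)-m(a').$$

On the cell, (8) gives $|f(t)-f(s)|\le4\Lambda^2|t-s|+\delta+\mu$. For $s\in I'$ and $t\in I''$, we thus have

$$|y(t)-y(s)-e|\le2\Lambda h',\qquad |f(t)-f(s)-\Delta|\le8\Lambda^2h'+2\delta+2\mu .$$

Substituting in (8) yields

$$|\Delta-\langle H(s),e\rangle|\le\langle Q(t)-Q(s),e\rangle+\eta|e|+16\Lambda^2h'+3\delta+3\mu .$$

This inequality is preserved under separate convex combinations over $s$ and over $t$. Hence, for $(g,z)\in K(I')$ and $(g',z')\in K(I'')$,

$$|\Delta-\langle g,e\rangle|\le\langle z'-z,e\rangle+\beta,\qquad \beta:=4\eta|e|+16\Lambda^2h'+3\delta+3\mu .$$

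Choose the two points equal. The affine function $\Theta(g,z)=\Delta-\langle g,e\rangle$ then satisfies $|\Theta|\le\beta$ on $K'=K(I')\cap K(I'')$. Since both pieces are rich, $\operatorname{vol}K'\ge\frac12\operatorname{vol}K(I)$.

*Step 3: extending the bound.* We claim that $|\Theta|\le(8n+1)\beta$ on $K(I)$. This is clear if $e=0$. Otherwise, let $W$ be the width of $K(I)$ in the direction $(e,0)$. Let $S$ be the largest $(2n-1)$-dimensional volume of a section orthogonal to that direction.

Join a largest section to a point of $K(I)$ on each of the two parallel supporting hyperplanes. The resulting cones give $\operatorname{vol}K(I)\ge WS/(2n)$. On the other hand, $K'$ lies in a slab of width $2\beta/|e|$, so $\operatorname{vol}K'\le2\beta S/|e|$. Thus $W|e|\le8n\beta$. Since $W|e|$ is the oscillation of $\Theta$ on $K(I)$, the claim follows.

*Step 4: descent.* By Step 3, $\Delta\le\langle H(s),e\rangle+(8n+1)\beta$ for every $s\in[a,a']$. The average of $H$ on the cell is $-e/(a'-a)$. Averaging over $s$ and applying Young's inequality to the term in $\eta|e|$, we get

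$$\Delta\le-\frac{|e|^2}{2(a'-a)}+C\big((a'-a)\eta^2+h'+\delta+\mu\big).$$

Also $|e|\ge(a'-a)\sigma$. Summing over the cells and using (10) proves (9). □

**Lemma 7.** (Summation over Windows) Under (3), conclusions (i) and (iii) hold on the fixed run.

*Proof.* Let $\lambda=\lceil2/b\rceil$, $c_p=1/(2\lambda)$ and $k_r=r^\lambda$. The window $I_r=[t_{k_r},t_{k_{r+1}}]$ has length $h_r=O((\log r)^A/r)$.

Extend $w_k,H_k,Q_k,m_k$ as constants on $[t_k,t_{k+1})$, and put $f(t)=\ell(w(t))$. Let $\Lambda\ge1$ bound $|H|$ and $|Q|$. By (4),

$$w(t)-w(s)=-\int_s^tH+O(r^{-2})\qquad(s,t\in I_r).$$

For large $r$, the set $w(I_r)$ therefore has diameter at most $\rho_r:=(r+1)^{-1/2}$. Note that $\rho_r\le k^{-c_p}$ for $k_r\le k\le k_{r+1}$.

By Lemma 5, inequality (8) holds on $I_r$ for large $r$, with

$$\eta_r=L\omega(\rho_r)+(\log r)^{-A-1}\le1,\qquad \delta_r=Cr^{-2}.$$

Then $J_r=O(\log\log r)$. Apply Lemma 6 with $N_r=\lceil(\log r)^{A+2}\rceil$. The error terms satisfy

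$$h_r\eta_r^2\le C\sum_{k_r\le k<k_{r+1}}\gamma_k\omega(k^{-c_p})^2+\frac C{r\log^2r},\qquad \frac{h_rJ_r}{N_r}\le\frac{C\log\log r}{r\log^2r},\qquad \delta_rN_r^{J_r}=r^{-2+o(1)} .$$

All three are summable in $r$, the first by (3) and Lemma 2. The increments of $m$ telescope. Therefore

$$\ell(w_{k_{r+1}})\le\ell(w_{k_r})-\tfrac12h_r\sigma_r^2+a_r,\qquad a_r\ge0,\quad\sum_ra_r<\infty .$$

The loss is bounded along the run, so $\ell(w_{k_r})$ converges and $\sum h_r\sigma_r^2<\infty$. The oscillation of the loss on $I_r$ is $O(\rho_r)$, which proves (i).

Finally, $H_j\in G(w_j)+\mathcal N(w_j)$ for large $j$. The diameter bound then gives $\mathcal R_{k^{-c_p}}(w_k)\le\sigma_r$ for $k_r\le k<k_{r+1}$. This proves (iii). □

*Completion of the proof.* Let $\bar w$ be a cluster point of the run. By Lemma 4, $\bar w\in\mathcal C_\varepsilon$, so $\mathcal N(x)\subset\mathcal N(\bar w)$ for $x$ near $\bar w$.

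Suppose that $\bar w\notin\mathcal Z_\varepsilon$. The nested compact sets $\overline{\operatorname{conv}}\,G(B(\bar w,3\rho))$ then miss the closed cone $-\mathcal N(\bar w)$ for small $\rho$. For such a $\rho$, we have $\mathcal R_\rho\ge c_0>0$ on $B(\bar w,2\rho)$.

There are arbitrarily large $k$ with $w_k\in B(\bar w,\rho)$. By (4), $w_j\in B(\bar w,2\rho)$ for all $j\ge k$ with $t_j-t_k\le\rho/(2\Lambda)$. These indices contribute at least $c_0^2\rho/(2\Lambda)$ to the series in (iii). Its tails therefore do not vanish, a contradiction.

Every cluster point of the bounded run thus lies in $\mathcal Z_\varepsilon$, which proves (ii). The last two assertions of Theorem 3 follow from Lemmata 4 and 2. □

For a bounded run of plain SGD, the same proof applies with $\mathcal N=\{0\}$, $\zeta_k=0$ and $m_k=0$.

## C PROOF OF THEOREM 4

Take $(d,\nu)=(3,1)$ in the first case of the theorem and $(d,\nu)=(2,\frac12)$ in the second. Put $D=1+\nu<d$. In both cases $\min\{r^\nu,1\}\le C\omega(r)$; in the first case this follows from concavity.

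We construct an arc of critical points along which the loss rises, together with a segment that leads back down. We then make the iterates travel around this loop forever. The first lemma is due to Assouad (1983), and we include a construction for completeness.

**Lemma 8.** (Snowflake Arc) There is $\Gamma:[0,1]\to\mathbb R^d$ with

$$c|a-a'|^{1/D}\le|\Gamma(a)-\Gamma(a')|\le C|a-a'|^{1/D}.\tag{11}$$

*Proof.* The *spindle* of a segment $[x,y]$ consists of the points $x+t(y-x)+z$ with $t\in[0,1]$, $z\perp y-x$ and $|z|\le\frac12\min\{t,1-t\}|y-x|$.

Spindles of distinct edges of $\mathbb Z^d$ meet at most in a common endpoint. Indeed, at any other point of a spindle, the coordinate along the edge is strictly farthest from $\mathbb Z$, and this determines the edge. By periodicity, spindles of disjoint edges are at distance at least $c$.

Let $m$ be a large even square and put $N=m^D$. Start with the straight lattice path from $0$ to $(m,0,\dots,0)$. Replace $\lfloor m/5\rfloor$ disjoint edges in its middle half by detours. Each detour follows a self-avoiding path in the orthogonal lattice hyperplane, within distance $m/10$ of the axis. It then takes one step parallel to the axis and returns along the translated path.

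These detours can add any even number of edges up to $cm^d$. Since $D<d$, we obtain a self-avoiding path with exactly $N$ edges. All its spindles lie in the spindle of the original segment.

Now repeatedly replace each edge by a scaled lattice copy of this path. Stage $j$ is a self-avoiding path with $N^j$ edges of length $m^{-j}$. The constant-speed parametrizations converge to a map $\Gamma$ that sends each parameter interval of stage $j$ into the corresponding spindle.

Suppose that $N^{-j-1}<|a-a'|\le N^{-j}$. The two parameters belong to equal or adjacent edges at stage $j$, and to disjoint edges at stage $j+2$. Thus $cm^{-j-2}\le|\Gamma(a)-\Gamma(a')|\le2m^{-j}$, which is (11). □

**Lemma 9.** (A Loop) For any $R>0$, there are an arc $\Gamma$ in $B(0,R)$ satisfying (11) and a function $F\in C^1(\mathbb R^d)$ with $\nu$-Hölder gradient such that

$$F(\Gamma(a))=a,\qquad\nabla F(\Gamma(a))=0,\qquad\nabla F(S(\tau))=6\tau(1-\tau)\frac{e}{|e|^2}\qquad(a,\tau\in[0,1]).$$

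Here $e=\Gamma(1)-\Gamma(0)$ and $S(\tau)=\Gamma(0)+\tau e$.

*Proof.* The arc in Lemma 8 has infinite length, so it is not convex. Every nonconvex closed subset of $\mathbb R^d$ admits a point with two nearest points in the set (Motzkin, 1935). Hence some open ball misses the arc and has two points of the arc on its boundary.

Restrict to the subarc between these points, reparametrize it affinely, and move it into $B(0,R)$ by a similarity. The segment $S$ is a chord of the empty ball. If that ball has radius $R'$, then

$$\mathrm d\big(S(\tau),\Gamma([0,1])\big)\ge\tau(1-\tau)|e|^2/(2R').\tag{12}$$

Prescribe values $F$ and gradients $g$ as in the statement, with $F(S(\tau))=3\tau^2-2\tau^3$. By Whitney's extension theorem (Stein, 1970, Chapter VI, Theorem 4), the required function exists if

$$|g(x)-g(y)|\le C|x-y|^\nu,\qquad |F(y)-F(x)-\langle g(x),y-x\rangle|\le C|x-y|^{D}$$

on the union of the arc and the segment. On the arc, these bounds follow from (11). On the segment, they follow from Taylor's formula.

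Now let $x$ lie on the segment and $y$ on the arc, and let $o$ be the endpoint nearest to $x$. By (12), $|x-o|+|y-o|\le C|x-y|$. Moreover,

$$|g(x)|\le C|x-o|,\qquad g(y)=0,\qquad |F(x)-F(y)|\le C|x-o|^2+C|y-o|^D .$$

This gives both bounds, in either order of $x$ and $y$. □

Let $E$ be the union of the arc and all the chords $[\Gamma(i2^{-j}),\Gamma((i+1)2^{-j})]$ with $j\ge0$ and $0\le i<2^j$. We call $j$ the *level* of the chord. The chord of level zero is $S$.

**Lemma 10.** (An Approximate Orbit) Let $s_k>0$ be nonincreasing, with $s_k\to0$ and $\sum\gamma_ks_k^2=\infty$. For every large $k_0$, there are points $y_k\in E$, $k\ge k_0$, with

$$|y_{k+1}-y_k+\gamma_k\nabla F(y_k)|\le C\gamma_ks_k.\tag{13}$$

Every point of $S$ is a cluster point of $(y_k)$, and

$$\limsup_{k\to\infty}\frac1{t_k}\sum_{k_0\le j<k:\ y_j=\Gamma(a)}\gamma_j=1\qquad\text{for }a=0\text{ and for }a=1.\tag{14}$$

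*Proof.* Take $k_0$ with $s_{k_0}\le1$ and $6\gamma_{k_0}\le|e|^2$. Put $s(t)=s_k$ on $[t_k,t_{k+1})$. Starting at $\Gamma(0)$, we alternate ascents and descents, with a pause after each.

*Ascent.* Put $\sigma_j=2^{-j\nu/D}$ and $T_j=2^{-j(1-\nu)/D}\le1$. We define a curve $y(t)$ as follows. When it is at $\Gamma(a)$ at time $t$, with $a<1$, let $j\ge0$ be the least integer with $\sigma_j\le s(t+1)$. Then $\sigma_j\ge s(t+1)/2$. Move at constant speed along the chord to $\Gamma(a+2^{-j})$, taking time $T_j$.

The chosen levels never decrease. So $a$ is a multiple of $2^{-j}$, and the chord belongs to $E$.

By (11) and the Hölder continuity of $\nabla F$, both $|\dot y|$ and $|\nabla F(y)|$ are at most $C\sigma_j$ on this chord. This is at most $Cs(t')$ at every time $t'$ of the traversal. The parameter gains

$$2^{-j}=\sigma_j^2T_j\ge\frac14\int_t^{t+T_j}s(t'+1)^2\,\mathrm dt' .$$

Levels are bounded on bounded time intervals, so only finitely many chords are used in finite time. Since $\int^\infty s(t)^2\,\mathrm dt=\infty$, the curve reaches $\Gamma(1)$ in finite time. Keep it there until the next time $t_k$. The samples $y_k=y(t_k)$ satisfy (13).

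*Descent.* Starting from $\tau=1$, put $y_k=S(\tau_k)$, where

$$\tau'_k=\tau_k-6\gamma_k\tau_k(1-\tau_k)/|e|^2\in[0,\tau_k],\qquad \tau_{k+1}=\max\{0,\tau_k'-\gamma_ks_k\}.$$

Then (13) holds. As $\sum\gamma_ks_k=\infty$, the sequence returns to $\Gamma(0)$ in finitely many steps. The step lengths tend to zero, so successive descents accumulate on all of $S$.

*Pauses.* The gradient vanishes at both endpoints, so staying at either one respects (13). On arriving at time $t$, stay until a grid time larger than $t+t^2$. This gives (14). □

We regard $\mathbb R^d$ as a coordinate subspace of $\mathbb R^n$.

**Lemma 11.** (Separating the Iterates) There are radii $r_k\downarrow0$, points $x_k\in\mathbb R^n$ for $k\ge k_0$, and a function $\tilde F$ on $\mathbb R^n$ with the following properties.

(a) $\nabla\tilde F$ is locally $\nu$-Hölder, and $(\tilde F,\nabla\tilde F)=(F,\nabla F)$ on $\mathbb R^d$.

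(b) $x_k-y_k\to0$, where $(y_k)$ comes from Lemma 10 with $s_k=\omega(r_k)$.

(c) The open balls with centers $x_k$ and radii $r_k$ are disjoint.

(d) The vectors $g_k=(x_k-x_{k+1})/\gamma_k-\nabla\tilde F(x_k)$ satisfy $|g_k|\le C\omega(r_k)$.

*Proof.* In each case we choose $z_k\downarrow0$ and a nonincreasing polynomial sequence $r_k\le(z_k-z_{k+1})/2$. Since (3) fails, Lemma 2 gives $\sum\gamma_k\omega(r_k)^2=\infty$, so Lemma 10 applies. We then arrange that a fixed 1-Lipschitz function takes the value $z_k$ at $x_k$. This proves (c), because for $j>k$,

$$|x_k-x_j|\ge z_k-z_{k+1}\ge r_k+r_j .$$

*Case $d=3$, $n\ge4$.* Put $z_0=1/(2\gamma_0)$, $z_{k+1}=z_k-\gamma_kz_k^2$ and $r_k=\gamma_kz_k^2/2$. Then $1/z_{k+1}-1/z_k\in[\gamma_k,2\gamma_k]$. Thus $z_k\to0$ and $z_k\ge c/k$ for $k\ge1$, so $(r_k)$ is polynomial.

Take $x_k=(y_k,z_k,0,\dots,0)$ and $\tilde F(y,z,\dots)=F(y)+z^3/3$. The fourth coordinate of $g_k$ vanishes, and (13) gives (d).

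*Case $d=2$.* Put $\lambda_k=\gamma_k/(k+1)$, $z_k=\lambda_k^8$ and $r_k=z_k/(2k+4)$. This sequence is polynomial. Also $z_{k+1}\le z_k(k+1)/(k+2)$, so $2r_k\le z_k-z_{k+1}$. Since $r_k\ge c\lambda_k^9$, the hypothesis on $\omega$ gives $\lambda_k\le C\omega(r_k)$.

For small $z$, choose $j$ with $2^{-j/D}$ comparable to $z$. The arc and all chords of level at least $j$ are covered by $2^j$ discs of radius $Cz$. There are fewer than $2^j$ remaining chords, and their total length is $O(2^jz)$. Hence the $z$-neighborhood of $E$ in the plane has area $O(2^jz^2)=O(z^{1/2})$.

A disc of radius $Cz_k^{1/4}$ about $y_k$ therefore contains a point at distance greater than $z_k$ from $E$. By continuity, it contains a point $x_k$ with $\mathrm d(x_k,E)=z_k$. In particular, $|x_k-y_k|\le C\lambda_k^2$. Let $\tilde F$ be $F$ applied to the first two coordinates. By (13) and the $\frac12$-Hölder continuity of $\nabla F$,

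$$|g_k|\le C\big(\omega(r_k)+\lambda_k^2/\gamma_k+\lambda_k\big)\le C\omega(r_k).\qquad\square$$

*Completion of the proof.* Translate the coordinates and choose $R$ so that $B(0,4R)\subset\operatorname{int}\mathcal C_\varepsilon$. For large $k_0$, all the balls of Lemma 11 lie in $B(0,2R)$. For $k<k_0$, choose new disjoint balls $B(x_k,r_k)$ in $\{2R<|x|<3R\}$, and define $g_k$ by the formula in (d). After enlarging $C$, properties (c) and (d) hold for all $k\ge0$.

Fix a smooth function $\chi$ that equals one on $B(0,\frac12)$ and has compact support in the open unit ball. Put

$$\phi_k(x)=\langle g_k,x-x_k\rangle\,\chi\Big(\frac{x-x_k}{r_k}\Big).$$

Then $|\phi_k|\le Cr_k\omega(r_k)$, $|\nabla\phi_k|\le C\omega(r_k)$ and $\|\nabla^2\phi_k\|\le C\omega(r_k)/r_k$. Since $\omega$ is concave and nondecreasing,

$$|\nabla\phi_k(x)-\nabla\phi_k(y)|\le C\omega(r_k)\min\{1,|x-y|/r_k\}\le C\omega(|x-y|).$$

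The supports are disjoint and $\omega(r_k)\to0$, so $\sum\phi_k$ converges in $C^1$. At most two terms are involved at any pair of points, so the sum belongs to $C^{1,\omega}$. With $\chi_R(x)=\chi(x/(8R))$, define

$$\ell(x)=\chi_R(x)\tilde F(x)+\sum_k\phi_k(x)+(1-\chi_R(x))\sqrt{1+|x|^2}.$$

This loss is coercive, has a bounded gradient, and belongs to $C^{1,\omega}$. By construction,

$$\ell(x_k)=\tilde F(x_k),\qquad \nabla\ell(x_k)=\nabla\tilde F(x_k)+g_k=(x_k-x_{k+1})/\gamma_k .$$

Every $x_k$ lies in $\operatorname{int}\mathcal C_\varepsilon$. By Lemma 1(a), `ASkewSGD` started at $w_0=x_0$ produces $w_k=x_k$ for all $k$, and so does plain gradient descent.

The points $\Gamma(0)$ and $\Gamma(1)$ are cluster points, so $\ell(w_k)$ has both $0$ and $1$ as cluster values. By (14), $\ell(\hat w_k)$ tends in probability to $0$ along one subsequence and to $1$ along another.

Finally, $S(\frac12)$ is a cluster point in $\operatorname{int}\mathcal C_\varepsilon$. Since $g_k\to0$ and $\nabla\ell$ is continuous,

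$$\nabla\ell\big(S(\tfrac12)\big)=\frac{3e}{2|e|^2}\ne0 .$$

A neighborhood of this point therefore misses $\mathcal Z_\varepsilon$, and $\limsup_k\mathrm d(w_k,\mathcal Z_\varepsilon)>0$. □
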